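# Marčenko–Pastur laws for realized covariance matrices under unrestricted leverage and endogenous sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators of the integrated covariance matrix $\Sigma_p$ of a $p$-dimensional diffusion in the class $\mathcal C$ of Zheng and Li (2011), observed $n\asymp p$ times. Their theorem on the time-variation adjusted realized covariance (TVARCV) matrix requires exogenous observation times, a volatility depending on fewer than $p^{1/2}$ Brownian coordinates, and $\|\Sigma_p\|$ of order below $p^{1/2}$. We allow the volatility to depend on the whole Brownian motion and the observation times to be stopping times. Suppose that the integrated variance of each sampling interval can be forecast within a factor $K_p\ge16$. We show that the TVARCV matrix obeys the Marčenko–Pastur equation in all such models if and only if $\|\Sigma_p\|\log\log K_p=o(p)$. We also bound its distance to a Wishart matrix, at a rate that is attained. We then construct a modified estimator that obeys a Marčenko–Pastur equation with no condition on $K_p$ or $\|\Sigma_p\|$. The main tool is a dimension-free concentration inequality for Brownian motions evaluated at random times.

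*Keywords:* high frequency, integrated covariance matrix, leverage effect, endogenous sampling, Marčenko–Pastur equation, concentration of measure.

## 1. Introduction

### 1.1. Background

Let $X_t\in\mathbb R^p$ collect the log prices of $p$ assets, and suppose that
$$dX_t=\mu_t\,dt+\Theta_t\,dW_t,\qquad t\in[0,1],$$
where $W$ is a standard Brownian motion. The target of inference is the *integrated covariance* (ICV) matrix $\Sigma_p=\int_0^1\Theta_t\Theta_t^T dt$. Observations at times $0=\tau_0\le\dots\le\tau_n=1$ give the returns $\Delta X_\ell=X_{\tau_\ell}-X_{\tau_{\ell-1}}$ and the *realized covariance* (RCV) matrix $\Sigma_p^{\rm RCV}=\sum_\ell\Delta X_\ell\Delta X_\ell^T$.

When $p$ is comparable to $n$, the RCV matrix distorts the spectrum of $\Sigma_p$. Zheng and Li (2011), hereafter ZL, found that the distortion depends on the path of $\Theta$. They introduced the class $\mathcal C$, in which $\Theta_t=\gamma_t\Lambda$ for a scalar process $\gamma$ and a matrix $\Lambda$ with $\operatorname{tr}\Lambda\Lambda^T=p$. For this class they proposed the TVARCV matrix
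$$\widehat\Sigma_p=\frac{\operatorname{tr}\Sigma_p^{\rm RCV}}{p}\,\widetilde\Sigma_p,\qquad \widetilde\Sigma_p=\frac pn\sum_{\ell=1}^n\frac{\Delta X_\ell\Delta X_\ell^T}{|\Delta X_\ell|^2}\qquad(0/0:=0).$$

### 1.2. Large dimensional random matrix theory

Write $F^S$ for the empirical spectral distribution (ESD) of a symmetric matrix $S$. The benchmark is the following result for Gaussian data.

**Proposition 1** (Zhang (2006), Theorem 1.2.1; see also Paul and Silverstein (2009)). *Let $Z_1,\dots,Z_n$ be independent $N(0,I_p)$ vectors, with $p/n\to y\in(0,\infty)$. Let $\Lambda$ and $w_\ell\ge0$ be nonrandom. Suppose that $F^{\Lambda\Lambda^T}\to H$ and $n^{-1}\sum_\ell\delta_{w_\ell}\to G$, where $H$ and $G$ are probability distributions on $[0,\infty)$. Then the ESD of $n^{-1}\sum_\ell w_\ell\Lambda Z_\ell Z_\ell^T\Lambda^T$ converges almost surely to a probability distribution $F^{y,H,G}$ depending only on $(y,H,G)$.*

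We put $F^{y,H}=F^{y,H,\delta_1}$. This distribution is continuous in $y$, and its Stieltjes transform solves the Marčenko–Pastur equation (Silverstein (1995))
$$m(z)=\int\frac{dH(x)}{x\{1-y(1+zm(z))\}-z}.$$

Theorem 2 of ZL states that $F^{\widehat\Sigma_p}\to F^{y,H}$ when $F^{\Sigma_p}\to H$ and $\operatorname{tr}\Sigma_p/p$ has a positive limit. It assumes bounded drifts, $|\gamma|$ bounded away from $0$ and $\infty$, durations $O(1/n)$, and three structural conditions:

- (Z.i) the observation times are independent of $X$;
- (Z.ii) $\gamma$ depends on $W$ only through $O(p^{\delta_1})$ coordinates;
- (Z.iii) $\|\Sigma_p\|=O(p^{\delta_2})$, where $\delta_1+\delta_2<1/2$.

### 1.3. Back to the leverage effect

These conditions exclude sampling triggered by price moves, a volatility that reacts to the whole cross section of returns, and a market factor. Restrictions of this kind persist in later work. Xia and Zheng (2018) add microstructure noise, and their Assumption C limits the leverage to $o(p)$ coordinates. Heinrich and Podolskij (2014) allow matrix-valued step functions $\Theta$ that are independent of $W$. Liu, Liu, Liu and Zhou (2025) point out that (Z.ii) rules out general leverage. They avoid it for the *spot* covariance, using shrinking windows on which $\Theta$ is nearly constant. For independent observations, weighted and self-normalized matrices are treated by El Karoui (2009), Yang, Zheng and Chen (2021) and Xie (2026), among others.

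Under (Z.i) and (Z.ii), all but a few coordinates of the standardized returns are exactly Gaussian, and a rank inequality disposes of the others. Without these conditions no coordinate need be Gaussian, and the returns are dependent. We show that they nevertheless inherit Gaussian concentration, at a cost free of the dimension (Theorem 1). This has four consequences.

1. Marčenko–Pastur type theorems hold for arbitrary data-dependent weights, and for the RCV matrix (Theorem 2 and Proposition 2).
2. Conditions (Z.i)–(Z.iii) can be replaced by one necessary and sufficient condition (Theorem 3).
3. The TVARCV matrix is close to a Wishart matrix, at an optimal rate (Theorem 4).
4. A modified estimator needs none of these conditions (Theorem 5).

To our knowledge these results are new. Section 2 states them, Section 3 proves them, and Section 4 concludes.

*Notation.* The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\langle a\rangle=n^{-1}\sum_{\ell\le n}a_\ell$, and $\mathfrak m(F)$ for the mean of a distribution $F$. For a $p\times n$ matrix $A$, let $R(A)=(I_n+A^TA)^{-1}$. The letter $Z$ denotes a $p\times n$ standard Gaussian matrix with columns $Z_\ell$. Positive constants $c,C$ may vary between occurrences.

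## 2. Main results

### 2.1. The model

All variables live on one probability space. For each $p$, let $(\mathcal F_t)$ be a filtration satisfying the usual conditions and $W$ an $(\mathcal F_t)$-Brownian motion. We assume that
$$dX_t=\mu_t\,dt+\gamma_t\Lambda\,dW_t .$$
Here $\mu$ and $\gamma$ are progressively measurable with $\int_0^1(|\mu_t|+\gamma_t^2)dt<\infty$, and $\Lambda$ is $\mathcal F_0$-measurable with $\operatorname{tr}\Lambda\Lambda^T=p$. The $\tau_\ell$ are stopping times and $n=n(p)$ is nonrandom. Put
$$T_\ell=\int_{\tau_{\ell-1}}^{\tau_\ell}\gamma_t^2dt,\qquad D_\ell=\int_{\tau_{\ell-1}}^{\tau_\ell}\mu_tdt,\qquad \theta_p=\sum_\ell T_\ell,\qquad\breve\Sigma_p=\Lambda\Lambda^T,$$
so that $\Sigma_p=\theta_p\breve\Sigma_p$.

**Assumption A.** Almost surely:

- (A.i) $p/n\to y\in(0,\infty)$;
- (A.ii) $\theta_p\to\theta\in(0,\infty)$, and $F^{\Sigma_p}$ converges to a probability distribution $H$;
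- (A.iii) $\limsup n\sum_\ell T_\ell^2<\infty$;
- (A.iv) $p^{-1}\sum_\ell|D_\ell|^2\to0$.

Then $F^{\breve\Sigma_p}\to\breve H:=H(\theta\,\cdot)$, and $\mathfrak m(\breve H)\le1$. Assumption A places no restriction on how $\gamma$ and the $\tau_\ell$ depend on $W$.

### 2.2. Gaussian concentration for stopped arrays

**Definition 1.** Let $K\ge1$. A $p\times n$ matrix $Y$ is a *stopped array of range $K$* if its columns are $Y_\ell=B^\ell(T_\ell)/\sqrt{T_\ell}$, where, for some filtration $\mathcal G_0\subset\dots\subset\mathcal G_n$:

- (a) $B^\ell$ is a standard Brownian motion in $\mathbb R^p$, $\mathcal G_\ell$-measurable and independent of $\mathcal G_{\ell-1}$;
- (b) $T_\ell$ is $\mathcal G_\ell$-measurable, and $t_\ell\le T_\ell\le Kt_\ell$ for some positive $\mathcal G_{\ell-1}$-measurable $t_\ell$.

The time $T_\ell$ may depend on the entire path of $B^\ell$. A standard Gaussian matrix is a stopped array of range $1$. Set
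$$\kappa(K)=\log(1+7\log K).$$
For $K\ge16$, both $\kappa(K)$ and $1+\kappa(K)$ are of order $\log\log K$.

**Theorem 1.** *Let $Y$ be a stopped array of range $K$, and $\kappa=\kappa(K)$.*

*(i) If $\Phi$ is $1$-Lipschitz for $\|\cdot\|_F$, then for all $r\ge0$,*
$$P\big(|\Phi(Y)-E\Phi(Z)|\ge r\mid\mathcal G_0\big)\le2\exp(n\kappa-r^2/8).$$

*(ii) There is a coupling of $Y$ and $Z$ with $E\|Y-Z\|_F^2\le8n\kappa$.*

The dimension $p$ appears in neither bound.

### 2.3. Marčenko–Pastur type theorems for weighted matrices and RCV matrices

**Theorem 2.** *Let $Y=Y_p$ be stopped arrays of ranges $K_p$ with $\kappa(K_p)=o(p)$. Let $\Lambda$ be $\mathcal G_0$-measurable with $\operatorname{tr}\Lambda\Lambda^T=p$, and assume (A.i). The following holds on a single event of probability one. Take any subsequence and any weights $w_\ell\ge0$ such that, along the subsequence, $F^{\breve\Sigma_p}\to\breve H$ and $n^{-1}\sum_\ell\delta_{w_\ell}\to G$, both probability distributions. Then the matrix $A$ with columns $(w_\ell/n)^{1/2}\Lambda Y_\ell$ satisfies, along the subsequence,*
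$$F^{AA^T}\to F^{y,\breve H,G},\tag{2.1}$$
$$\min_{0\le q\le p/n}\ \frac1n\sum_{\ell=1}^n\Big|R(A)_{\ell\ell}-\frac1{1+qw_\ell}\Big|\to0.\tag{2.2}$$

The weights may be chosen after all the data have been seen.

**Proposition 2.** *Under Assumption A, the following holds on a single event of probability one. Take any subsequence and any uniformly bounded multipliers $c_\ell\ge0$ such that the empirical distribution of $w_\ell=c_\ell nT_\ell$ converges along it to $G$. Then (2.1) and (2.2) hold for the matrix $A$ with columns $\sqrt{c_\ell}\,\Delta X_\ell$.*

*In particular, $F^{\Sigma_p^{\rm RCV}}\to F^{y,\breve H,G}$ whenever $n^{-1}\sum_\ell\delta_{nT_\ell}\to G$.*

**Remark 1.** Theorem 1 and Proposition 5 of ZL need weights that depend on $o(p)$ coordinates and converge to a càdlàg profile. They also need $\|\breve\Sigma_p\|=O(p^\delta)$ with $\delta<1/6$. For Brownian data, all three requirements are removed here.

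### 2.4. The exact range of validity of the TVARCV matrix

Self-normalization gives small and large returns the same weight, so the smallest $T_\ell$ now matter.

**Assumption B.** There are nonrandom $K_p\ge1$ and positive $\mathcal F_{\tau_{\ell-1}}$-measurable variables $t_\ell$ such that, almost surely:

- (B.i) for all large $p$, $t_\ell\le T_\ell\le K_pt_\ell$ for every $\ell$;
- (B.ii) $(np)^{-1}\sum_\ell|D_\ell|^2/T_\ell\to0$.

**Theorem 3.** *(i) Suppose that Assumptions A and B hold and that, almost surely,*
$$\|\breve\Sigma_p\|\,\big(1+\kappa(K_p)\big)=o(p).\tag{2.3}$$
*Then $F^{\widehat\Sigma_p}\to F^{y,H}$ almost surely.*

*(ii) Conversely, let $\Lambda$ and $K_p$ be nonrandom, with (A.i) and $F^{\breve\Sigma_p}\to H\ne\delta_0$, and suppose that (2.3) fails. Then there is a driftless process in class $\mathcal C$, observed at the times $\ell/n$, that satisfies Assumptions A and B with these $\Lambda$, $K_p$ and $H$, and for which $F^{\widehat\Sigma_p}$ almost surely does not converge to $F^{y,H}$.*

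**Remark 2.** Part (i) contains Theorem 2 of ZL. Regard their exogenous times as $\mathcal F_0$-measurable and take $t_\ell$ proportional to $\tau_\ell-\tau_{\ell-1}$. Then Assumptions A and B hold with $K_p$ constant, and (2.3) reads $\|\Sigma_p\|=o(p)$. So (Z.ii) is unnecessary, and the exponent in (Z.iii) rises from $1/2$ to $1$. If $\|\Sigma_p\|=o(p/\log p)$, then (B.i) and (2.3) permit any stopping times and any volatility with $e^{-p}\le T_\ell\le 1$.

The left side of (2.3) also governs the error. Let $S_p=n^{-1}\Lambda ZZ^T\Lambda^T$.

**Theorem 4.** *Let $\Lambda$ be nonrandom. Suppose that $t_\ell\le T_\ell\le K_pt_\ell$ almost surely, with $t_\ell$ as in Assumption B. Put $\kappa=\kappa(K_p)$ and $d^2=n^{-1}E\sum_\ell|D_\ell|^2/T_\ell$.*

*(i) For all $p$ and $n$, one can couple $Z$ with $X$ so that*
$$\frac1pE\|\widetilde\Sigma_p-S_p\|_*\le13\Big(\frac{\|\breve\Sigma_p\|(1+\kappa)+d^2}{p}\Big)^{1/2}.$$

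*(ii) If (A.i) holds, $\|\breve\Sigma_p\|$ is bounded, $d\to0$ and $K_p\to1$, then $\|\widetilde\Sigma_p-S_p\|\to0$ in probability under the same coupling.*

*(iii) Assume (A.i). Let $p$ be even, $\Lambda=\breve\Sigma_p^{1/2}$ with $\breve\Sigma_p=\operatorname{diag}(\frac32I_{p/2},\frac12I_{p/2})$, $K_p\ge2$ and $\kappa=o(p)$. There are driftless models as above, observed at the times $\ell/n$, and a fixed Lipschitz function $f$, such that for large $p$,*
$$E\!\int f\,dF^{\widetilde\Sigma_p}-E\!\int f\,dF^{S_p}\ge c\sqrt{\kappa/p}.$$
*Hence no coupling improves the order of the bound in (i) for these models.*

Part (ii) transfers the limits of individual eigenvalues, spikes included, from the Wishart matrix. Part (iii) shows that even for $K_p=2$, leverage can bias a linear spectral statistic by order $p^{-1/2}$. The Gaussian fluctuations of such a statistic are only of order $p^{-1}$.

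### 2.5. A TVARCV matrix without structural conditions

By Theorem 3, a single eigenvalue of order $p$ invalidates the TVARCV matrix. We therefore replace the squared Euclidean norm by
$$h_\ell=\Delta X_\ell^T\big(I_p+\Sigma_p^{\rm RCV}-\Delta X_\ell\Delta X_\ell^T\big)^{-1}\Delta X_\ell .$$
Leave-one-out quadratic forms were used to estimate the scales of independent observations in robust statistics; see Couillet (2015). For $\varepsilon\in[0,1)$, let $J=\{\ell:h_\ell>\varepsilon\langle h\rangle\}$ and $m=\#J$, and define
$$\check\Sigma_p^{\varepsilon}=\frac{\sum_{\ell=1}^nh_\ell}{m}\sum_{\ell\in J}\frac{\Delta X_\ell\Delta X_\ell^T}{h_\ell}.$$

**Theorem 5.** *Suppose that Assumption A holds and $H\ne\delta_0$. Then, almost surely:*

*(i) For each $\varepsilon\in(0,1)$, $\liminf m/n>0$, and the Lévy distance between $F^{\check\Sigma_p^\varepsilon}$ and $F^{p/m,H}$ tends to $0$.*

*(ii) If $\lim_{\eta\downarrow0}\limsup_p n^{-1}\#\{\ell:nT_\ell<\eta\}=0$, then $F^{\check\Sigma^0_p}\to F^{y,H}$.*

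*(iii) Both statements remain true if the estimator is computed from $X_t+\beta f_t$. Here $\beta$ is any $p\times k$ matrix with $k=o(p)$, and $f$ is any $k$-dimensional continuous semimartingale with $\limsup\langle|\beta\Delta f|^4\rangle<\infty$.*

The ratio $p/m$ is observed, so the equation to be inverted is again the classical one. In (iii) the factors may have their own volatilities, which takes the model outside class $\mathcal C$. They change the ICV matrix by rank at most $2k$, so $H$ is still its limiting spectral distribution.

## 3. Proofs

### 3.1. Preliminaries

Probability bounds involving $\Lambda$ are derived conditionally on $\Lambda$ and are uniform in it. We write $u_\ell=nT_\ell$.

**Lemma 1.** *On an extension of the probability space there are a filtration $(\mathcal G_\ell)$ and Brownian motions $B^\ell$ satisfying (a) of Definition 1, such that $\mathcal G_0=\mathcal F_0$, $\mathcal F_{\tau_\ell}\subset\mathcal G_\ell$ and*
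$$\Delta X_\ell=D_\ell+\Lambda B^\ell(T_\ell).$$

*Proof.* Take independent Brownian motions $b^1,\dots,b^n$, independent of $\mathcal F_1$. Let $\mathcal G_\ell=\mathcal F_{\tau_\ell}\vee\sigma(b^1,\dots,b^\ell)$. With $\sigma_s=(\tau_{\ell-1}+s)\wedge\tau_\ell$, put
$$M_s=\int_{\tau_{\ell-1}}^{\sigma_s}\gamma_t\,dW_t+b^\ell((s-1)_+),\qquad s\ge0.$$
This is a continuous local martingale for the filtration generated by $\mathcal G_{\ell-1}$, $\mathcal F_{\sigma_s}$ and $b^\ell$ up to time $(s-1)_+$. Its bracket is $a_sI_p$, with $a_1=T_\ell$ and $a_\infty=\infty$. By the Dambis–Dubins–Schwarz theorem, $M_s=B^\ell(a_s)$ for a Brownian motion $B^\ell$ of the time-changed filtration. This $B^\ell$ is independent of $\mathcal G_{\ell-1}$ and $\mathcal G_\ell$-measurable. ∎

For a $p\times n$ matrix $A$, let $\rho(A)$ be the infimum of those $\eta>0$ for which $A=A'+A''$ with $\operatorname{rank}A'\le\eta p$ and $\|A''\|\le\eta$. Then $\rho$ is subadditive and $\rho(A)\le\operatorname{rank}(A)/p$. Counting the singular values above $\eta$ gives $\rho(A)^3\le\|A\|_F^2/p$.

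**Lemma 2.** *The map $R$ is $1$-Lipschitz for both $\|\cdot\|$ and $\|\cdot\|_F$. If $\rho(A-B)<\eta$, then the ESDs of $(AA^T)^{1/2}$ and $(BB^T)^{1/2}$ are within Lévy distance $\eta$, and*
$$\sum_\ell|R(A)_{\ell\ell}-R(B)_{\ell\ell}|\le\eta(2p+n).$$

*Proof.* We have
$$R(A)-R(B)=R(A)\{(B-A)^TB+A^T(B-A)\}R(B),$$
together with $\|R(A)\|\le1$ and $\|AR(A)\|\le1/2$. This gives the Lipschitz bounds. It also shows that a perturbation of rank $r$ changes $R$ by a matrix of rank at most $2r$, whose norm is at most $1$. Hence $\|R(A)-R(B)\|_*\le2\eta p+\eta n$. The Lévy bound follows from Weyl's inequalities for singular values. ∎

Let $\Lambda_M$ denote $\Lambda$ with its singular values capped at $\sqrt M$. Replacing $\Lambda$ by $\Lambda_M$ and $w_\ell$ by $w_\ell\wedge M$ changes $\Lambda x\operatorname{diag}(\sqrt{w_\ell})$, for any $p\times n$ matrix $x$, by a matrix of rank at most
$$p\,r_M:=\#\{j:\lambda_j(\breve\Sigma_p)>M\}+\#\{\ell:w_\ell>M\}.\tag{3.1}$$
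If both empirical distributions converge, then $\lim_M\limsup_pr_M=0$.

**Lemma 3.** *If $H$ and $G$ have finite means, then $\mathfrak m(F^{y,H,G})=\mathfrak m(H)\,\mathfrak m(G)$.*

*Proof.* Let $F_M$ be the limit in Proposition 1 after capping. The capped matrices have spectral norms with bounded moments. Taking expected traces therefore gives
$$\mathfrak m(F_M)=\int(x\wedge M)\,dH\int(x\wedge M)\,dG.$$
Capping increases no singular value, so $\mathfrak m(F_M)\le\mathfrak m(F^{y,H,G})$. By (3.1), $F_M\to F^{y,H,G}$ weakly, and Fatou's lemma gives the reverse inequality in the limit. ∎

**Lemma 4.** *Assume (A.i) and let $\delta_p=(\|\breve\Sigma_p\|/p)^{1/2}\le1$. There are $\zeta_\ell\ge0$ with $\limsup\langle\zeta^8\rangle\le C$ almost surely, such that*
$$\Big|\frac np|\Lambda B^\ell(u/n)|^2-u\Big|\le\delta_p\,\zeta_\ell\,(u^{1/2}+u^{3/2})\qquad\text{for all }u\ge0.\tag{3.2}$$
*Under Assumption A, almost surely,*
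$$\lim_{M\to\infty}\limsup_p\big\langle|\Delta X|^2\,1\{|\Delta X|^2>M\}\big\rangle=0,\tag{3.3}$$
*and $\operatorname{tr}\Sigma_p^{\rm RCV}/p\to\theta$ along any subsequence on which $\delta_p\to0$.*

*Proof.* The expression $N_u$ inside the absolute value in (3.2) is a martingale in $u$. It is a centered Gaussian quadratic form of variance $2u^2\operatorname{tr}\breve\Sigma_p^2/p^2\le2u^2\delta_p^2$. By hypercontractivity, $\|N_u\|_{L^{32}}\le C\delta_pu$.

Let $\zeta_\ell$ be the smallest constant in (3.2). Doob's inequality on the intervals $[2^j,2^{j+1}]$ gives
$$\|\zeta_\ell\|_{L^{32}}\le C\sum_{j\in\mathbb Z}\frac{2^j}{2^{j/2}+2^{3j/2}}<\infty.$$
Given $\Lambda$, the $\zeta_\ell$ are i.i.d., so $P(\langle\zeta^8\rangle>C)\le C/n^2$ by a fourth moment bound. The Borel–Cantelli lemma proves the first claim.

Put $e_\ell=(n/p)|\Lambda B^\ell(T_\ell)|^2-u_\ell$. By Hölder's inequality and (A.iii),
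$$\langle|e|^{8/7}\rangle^{7/8}\le\delta_p\langle\zeta^8\rangle^{1/8}\big\langle(u^{1/2}+u^{3/2})^{4/3}\big\rangle^{3/4}=O(\delta_p).$$
Since $\langle u\rangle=\theta_p$, both remaining claims follow from this bound, Lemma 1 and (A.iv). ∎

### 3.2. Proof of Theorem 1

Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^p$. Let $U_s=e^{-s/2}B(e^s)$ be the stationary Ornstein–Uhlenbeck process, with generator $\mathcal L=(\Delta-x\cdot\nabla)/2$.

The proof combines three classical devices: the forward–backward decomposition of Lyons and Zheng (1988), a sup-convolution as in Lasry and Lions (1986), and the property $(\tau)$ of Maurey (1991), with its tensorization.

**Lemma 5.** *For bounded Lipschitz $g$ and $L\ge0$,*
$$E\sup_{0\le s\le L}g(U_s)^2\le(1+7L)\int(g^2+|\nabla g|^2)\,d\mathcal N.$$

*Proof.* By mollification we may assume that $g$ is smooth with bounded derivatives. The martingale
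$$M_s=g(U_s)-g(U_0)-\int_0^s\mathcal Lg(U_r)\,dr$$
satisfies $EM_L^2=L\|\nabla g\|_{L^2(\mathcal N)}^2$. Let $\widehat M$ be the same functional of the reversed process $(U_{L-s})$, which has the law of $U$. Then
$$2\{g(U_s)-g(U_0)\}=M_s-\widehat M_L+\widehat M_{L-s}.$$
Doob's inequality gives
$$\big\|\sup_{s\le L}|g(U_s)|\big\|_{L^2}\le\|g\|_{L^2(\mathcal N)}+\tfrac52\sqrt L\,\|\nabla g\|_{L^2(\mathcal N)}.$$
Apply the Cauchy–Schwarz inequality and $25/4\le7$. ∎

**Lemma 6.** *Let $\varphi,\psi$ be bounded continuous functions with $\varphi(x)+\psi(z)\le|x-z|^2/8$ for all $x,z$. Then*
$$E\sup_{0\le s\le L}e^{\varphi(U_s)}\cdot\int e^\psi d\mathcal N\le1+7L.$$

*Proof.* Put $h(x)=\max_v\{\varphi(v)-|x-v|^2/2\}$. Then $h\ge\varphi$ and $h$ is bounded. It is also Lipschitz, because maximizers lie within a bounded distance of $x$.

Let $h$ be differentiable at $x$, with maximizer $v$. The function $x'\mapsto h(x')+|x'-v|^2/2$ is minimal at $x$, so $\nabla h(x)=v-x$. Therefore
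$$k(x):=h(x)+\tfrac14|\nabla h(x)|^2=\varphi(v)-\tfrac14|x-v|^2,$$
and for every $z$,
$$k(x)+\psi(z)\le\tfrac18|v-z|^2-\tfrac14|x-v|^2\le\tfrac14|x-z|^2 .$$
Set $k=-\infty$ on the null set where $h$ is not differentiable. The geometric mean of $e^{k(x)-|x|^2/2}$ and $e^{\psi(z)-|z|^2/2}$ is then at most $e^{-|(x+z)/2|^2/2}$. The Prékopa–Leindler inequality yields $\int e^kd\mathcal N\int e^\psi d\mathcal N\le1$.

Finally, $g=e^{h/2}$ satisfies $g^2\ge e^\varphi$ and, almost everywhere,
$$g^2+|\nabla g|^2=e^h\big(1+\tfrac14|\nabla h|^2\big)\le e^k.$$
Lemma 5 completes the proof. ∎

*Proof of Theorem 1.* Let $L=\log K$. Let $\varphi_n,\psi_n$ be bounded continuous functions on $\mathbb R^{p\times n}$ with $\varphi_n(x)+\psi_n(z)\le\|x-z\|_F^2/8$. For matrices $x',z'$ with $\ell-1$ columns, define recursively
$$\varphi_{\ell-1}(x')=\log E\sup_{0\le s\le L}e^{\varphi_\ell(x',U_s)}-\kappa,\qquad\psi_{\ell-1}(z')=\log\int e^{\psi_\ell(z',z)}\,\mathcal N(dz).$$
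These functions are bounded and continuous. Apply Lemma 6 to $\varphi_\ell(x',\cdot)-\|x'-z'\|_F^2/8$ and $\psi_\ell(z',\cdot)$. It shows that the constraint passes from level $\ell$ to level $\ell-1$. Hence $\varphi_0+\psi_0\le0$, where $e^{\psi_0}=Ee^{\psi_n(Z)}$.

Given $\mathcal G_{\ell-1}$, the process $s\mapsto B^\ell(t_\ell e^s)/(t_\ell e^s)^{1/2}$ has the law of $U$, and $Y_\ell$ is its value at some $s\in[0,L]$. Thus
$$E\big[e^{\varphi_\ell(Y_1,\dots,Y_\ell)}\mid\mathcal G_{\ell-1}\big]\le e^{\kappa+\varphi_{\ell-1}(Y_1,\dots,Y_{\ell-1})}.$$
Iterating gives
$$E\big[e^{\varphi_n(Y)}\mid\mathcal G_0\big]\;Ee^{\psi_n(Z)}\le e^{n\kappa}.\tag{3.4}$$

By Jensen's inequality, $E\varphi_n(Y)+E\psi_n(Z)\le n\kappa$. Kantorovich duality now proves (ii).

For (i), let $\Phi$ be bounded, and take $\varphi_n=\lambda\Phi$ and $\psi_n=-\lambda\Phi-2\lambda^2$. The constraint holds because $|\lambda|a-2\lambda^2\le a^2/8$. Then (3.4) and Jensen's inequality give
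$$E\big[e^{\lambda(\Phi(Y)-E\Phi(Z))}\mid\mathcal G_0\big]\le e^{n\kappa+2\lambda^2}.$$
Truncation and Fatou's lemma extend this to unbounded $\Phi$. Apply Markov's inequality with $\lambda=\pm r/4$. ∎

### 3.3. Proofs of Theorem 2 and Proposition 2

We use the fact that spectral statistics concentrate at speed $p^2$, as in Guionnet and Zeitouni (2000). This speed absorbs both the factor $e^{n\kappa}$ and a union bound over weights.

*Proof of Theorem 2.* Here $E$ integrates over $Z$ alone. Fix an integer $M$. For $v\in[0,\sqrt M]^n$, put $A_M(x,v)=n^{-1/2}\Lambda_Mx\operatorname{diag}(v)$. Consider
$$\Phi_f(A)=p^{-1}\operatorname{tr}f\big((AA^T)^{1/2}\big),\qquad\Psi_\sigma(A)=n^{-1}\sum_\ell\sigma_\ell R(A)_{\ell\ell}.$$
Here $\sigma\in\{-1,1\}^n$, and $f$ ranges over a countable dense family of compactly supported piecewise linear functions on $[0,\infty)$.

By the Hoffman–Wielandt inequality for singular values and Lemma 2, these functionals are $Cp^{-1/2}$-Lipschitz for $\|\cdot\|_F$. Composed with $A_M(\cdot,v)$, they are $C/p$-Lipschitz in $x$, where $C$ depends on $M$ and $f$. By Theorem 1, each differs at $x=Y$ from its Gaussian mean by more than $\eta$ with probability at most $2\exp(n\kappa-c\eta^2p^2)$.

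Since $n\kappa=o(p^2)$, this bound remains summable in $p$ after a union over all $\sigma$ and over the $e^{O(n)}$ points of a grid of mesh $\eta$ in $[0,\sqrt M]^n$. Theorem 1 also gives $\|Y\|_F\le2\sqrt{np}$ for all large $p$, almost surely. So moving $v$ to the grid changes each functional, and its Gaussian mean, by at most $C\eta$. Consequently, almost surely, for all $M$ and $f$,
$$\sup_v\big|\Phi_f(A_M(Y,v))-E\Phi_f(A_M(Z,v))\big|\to0,\tag{3.5}$$
$$\sup_v\frac1n\sum_\ell\big|R(A_M(Y,v))_{\ell\ell}-ER(A_M(Z,v))_{\ell\ell}\big|\to0.\tag{3.6}$$

Fix such an outcome, a subsequence and weights as in the theorem. These are now nonrandom. Take $v_\ell=(w_\ell\wedge M)^{1/2}$. By (3.1) and the rank inequality, removing the caps changes each term in (3.5) by at most $r_M$ times the total variation of $f$. Let $p\to\infty$ and then $M\to\infty$. Proposition 1 gives (2.1).

For (2.2), let $S=A_M(Z,v)A_M(Z,v)^T$, and let $S_{(\ell)}$ be the same matrix without the $\ell$th column. The Schur complement formula gives
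$$R(A_M(Z,v))_{\ell\ell}=\frac1{1+v_\ell^2q_\ell},\qquad q_\ell=n^{-1}Z_\ell^T\Lambda_M^T(I+S_{(\ell)})^{-1}\Lambda_MZ_\ell .$$
Put $\xi=n^{-1}\operatorname{tr}\{\Lambda_M^T(I+S)^{-1}\Lambda_M\}$ and $q=E\xi\in[0,p/n]$. Given $S_{(\ell)}$, the variance of $q_\ell$ is at most $2M^2p/n^2$. Deleting one column changes $\xi$ by at most $M/n$. So the conditional mean of $q_\ell$ is within $M/n$ of $\xi$, and $\operatorname{Var}\xi\le CM^2/n$ by the Efron–Stein inequality.

Hence $E|q_\ell-q|\le CMn^{-1/2}$, uniformly in $\ell$. Combining this with (3.6), (3.1) and Lemma 2, the upper limit in (2.2) is at most $C\limsup_pr_M$. Let $M\to\infty$. ∎

*Proof of Proposition 2.* Suppose that $c_\ell\le M$. For $\eta\in\{1/2,1/3,\dots\}$, let $T_\ell^\eta$ be $T_\ell$ clipped to the interval $[\eta/n,1/(\eta n)]$. The columns $Y_\ell^\eta=B^\ell(T^\eta_\ell)/(T_\ell^\eta)^{1/2}$ form a stopped array of range $\eta^{-2}$. By Theorem 2, (2.1) and (2.2) hold for the matrix $A^\eta$ with columns $(c_\ell T_\ell)^{1/2}\Lambda Y_\ell^\eta$.

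The difference $A-A^\eta$ is a sum of three matrices.

- The drift part has squared Frobenius norm $o(p)$, by (A.iv).
- The columns with $u_\ell>1/\eta$ number at most $\eta n\theta_p$.
- By (3.2), a column with $u_\ell<\eta$ has squared norm at most $4M(p/n)(\eta+2\sqrt\eta\,\zeta_\ell)$. These columns have total squared norm $O(\sqrt\eta\,p)$.

Therefore $\lim_{\eta\to0}\limsup_p\rho(A-A^\eta)=0$, and Lemma 2 transfers both conclusions to $A$. ∎

### 3.4. Proof of Theorem 3

*Part (i).* Clip $T_\ell$ to $[t_\ell,K_pt_\ell]$ and let $Y$ be the resulting stopped array. By (B.i), almost surely for large $p$,
$$V_\ell:=\Delta X_\ell/\sqrt{T_\ell}=\Lambda Y_\ell+D_\ell/\sqrt{T_\ell}.$$
The function $\Phi(x)=\{\sum_\ell(|\Lambda x_\ell|-\sqrt p)^2\}^{1/2}$ is $\|\Lambda\|$-Lipschitz, and
$$E(|\Lambda Z_\ell|-\sqrt p)^2\le p^{-1}\operatorname{Var}|\Lambda Z_\ell|^2\le2\|\breve\Sigma_p\|.\tag{3.7}$$
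Apply Theorem 1 to $\Phi/\|\Lambda\|$ with $r^2=8n(1+\kappa)$. Almost surely for large $p$,
$$\Phi(Y)^2\le18n\|\breve\Sigma_p\|(1+\kappa)=o(np).$$
Together with (B.ii), this shows that the empirical distribution of $w_\ell=p/|V_\ell|^2$ tends to $\delta_1$. We set $w_\ell=0$ if $V_\ell=0$.

We have $\widetilde\Sigma_p=\widetilde A\widetilde A^T$, where $\widetilde A$ has columns $(w_\ell/n)^{1/2}V_\ell$. Let $A$ be as in Theorem 2. Only $o(n)$ columns have $w_\ell>2$. By (B.ii), the other columns of $\widetilde A-A$ have total squared norm $o(p)$. Hence $\rho(\widetilde A-A)\to0$.

Since $\|\breve\Sigma_p\|\ge1$, condition (2.3) implies $\kappa=o(p)$. Theorem 2 and Lemma 2 give $F^{\widetilde\Sigma_p}\to F^{y,\breve H}$. Finally, $\operatorname{tr}\Sigma_p^{\rm RCV}/p\to\theta$ by Lemma 4. ∎

*A construction by repeated trials.* Fix $t>0$, an integer $N$ and a Borel set $\mathcal S\subset\mathbb R^p$. Cut a sampling interval into $N$ equal pieces. Let $\xi_j$ be the increment of $W$ over the $j$th piece, scaled to be standard Gaussian. Let $\nu$ be the first $j$ with $\xi_j\in\mathcal S$, or $N$ if there is none. Call the interval *successful* if $\xi_\nu\in\mathcal S$.

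Put $v_1=t$ and $v_j=2^{j-2}t$ for $j\ge2$. On the $j$th piece, for $j\le\nu$, let $\gamma$ be the positive constant whose square integrates to $v_j$. On the later pieces let $\gamma=0$. This process is adapted and càdlàg. The interval has $T_\ell=2^{\nu-1}t\in[t,2^{N-1}t]$, and its standardized increment is
$$Y_\ell=\sum_{j\le\nu}\sqrt{a_j}\,\xi_j,\qquad a_j=v_j/T_\ell,\qquad\sum_{j\le\nu}a_j=1,\qquad a_\nu\ge\tfrac12 .$$
For large $K$ we choose
$$N=1+\lfloor\log_2K\rfloor,\qquad r^2=\tfrac14\log N\ge\kappa(K)/8.\tag{3.8}$$
If $P(\xi_1\in\mathcal S)\ge e^{-2r^2}=N^{-1/2}$, the interval is successful with probability at least $1-e^{-\sqrt N}$.

*Part (ii).* Pass to a subsequence on which $\|\breve\Sigma_p\|(1+\kappa)\ge cp$ and one of the two cases below occurs. Off this subsequence take $\gamma\equiv1$. Note that $0<\mathfrak m(H)\le1$.

In each case we show that, along a further subsequence, $F^{\widehat\Sigma_p}\to F^{y,H,G}$ with $\mathfrak m(G)\ne1$. By Lemma 3, this limit differs from $F^{y,H}$.

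*Case 1: $\|\breve\Sigma_p\|\ge c'p$.* Take $\gamma\equiv1$, so that $Y$ is Gaussian. The variables $s_\ell=|\Lambda Y_\ell|^2/p$ are i.i.d., with mean $1$, variance at least $2c'^2$, and bounded moments of every order. Thus $\operatorname{tr}\Sigma_p^{\rm RCV}/p=\langle s\rangle\to1$ almost surely.

Along a further subsequence, $s_1$ converges in law to a nonconstant variable $s$ of mean $1$. Comparing $\Lambda$ with $\Lambda_1$ shows that $s\ge\int(x\wedge1)\,dH>0$. By Hoeffding's inequality and the Borel–Cantelli lemma, the empirical distribution of the weights $1/s_\ell$ converges almost surely to the law $G$ of $1/s$. Theorem 2 gives the limit $F^{y,H,G}$, and $\mathfrak m(G)>1$ by Jensen's inequality.

*Case 2: $\|\breve\Sigma_p\|=o(p)$.* Then $\kappa\to\infty$. Let $e$ be a unit top eigenvector of $\Lambda^T\Lambda$, and put $\Pi=I-ee^T$. On the even intervals take $\gamma^2=2$. On the odd intervals use repeated trials with (3.8),
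$$t=(n^2K_p)^{-1}\qquad\text{and}\qquad\mathcal S=\{x:|e^Tx|\ge r\}.$$
Assumptions A and B hold with $\theta=1$, and $\operatorname{tr}\Sigma_p^{\rm RCV}/p\to1$ by Lemma 4.

The $Y_\ell$ are independent, and
$$|\Lambda Y_\ell|^2=\|\breve\Sigma_p\|(e^TY_\ell)^2+|\Lambda\Pi Y_\ell|^2 .$$
The stopping rule involves only $e^TW$, so $\Pi Y_\ell$ is standard Gaussian on $e^\perp$. Hence $|\Lambda\Pi Y_\ell|^2/p\to1$ in probability.

An odd interval is successful with probability tending to one. Given success, the sign of $e^T\xi_\nu$ is uniform and independent of the earlier terms. So $(e^TY_\ell)^2\ge r^2/2\ge\kappa/16$ with probability at least $1/2-o(1)$. On this event, $\|\breve\Sigma_p\|(e^TY_\ell)^2\ge c''p$.

Apply Hoeffding's inequality to the weights $p/|\Lambda Y_\ell|^2$. Almost surely their empirical distributions are tight, and every limit point $G$ is supported on $[0,1]$ and gives mass at least $1/4$ to $[0,1/(1+c'')]$. Thus $\mathfrak m(G)<1$.

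Replacing the row $e^TY$ by an independent Gaussian row is a rank one change that turns $Y$ into a standard Gaussian matrix. Theorem 2, applied to that matrix with the same weights, gives the limit $F^{y,H,G}$. ∎

### 3.5. Proof of Theorem 4

*Part (i).* Use the coupling of Theorem 1(ii). Let $V_\ell$ and $\widetilde A$ be as in Section 3.4, and put $A_0=n^{-1/2}\Lambda Z$. For any vectors $v$ and $z$,
$$\big|\sqrt p\,v/|v|-z\big|\le\big|\sqrt p-|z|\big|+2|v-z|.$$
With (3.7), this gives
$$\big(E\|\widetilde A-A_0\|_F^2\big)^{1/2}\le\big(2\|\breve\Sigma_p\|\big)^{1/2}+2\big(8\|\breve\Sigma_p\|\kappa\big)^{1/2}+2d.$$
Moreover,
$$\|\widetilde\Sigma_p-S_p\|_*\le\|\widetilde A-A_0\|_F\big(\|\widetilde A\|_F+\|A_0\|_F\big),$$
with $\|\widetilde A\|_F^2\le p=E\|A_0\|_F^2$. The claim follows from the Cauchy–Schwarz inequality and $2\sqrt{38}<13$.

*Part (ii).* Now $\kappa\to0$, so $n^{-1}\sum_\ell|V_\ell-\Lambda Z_\ell|^2\to0$ in probability. Gaussian concentration gives $\max_\ell\big||\Lambda Z_\ell|-\sqrt p\big|=O_P(\sqrt{\log n})$. Hence $\max_\ell|w_\ell-1|\to0$ in probability. Since $\|A_0\|=O_P(1)$, we obtain $\|\widetilde A-A_0\|\to0$ in probability, and the claim follows.

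*Part (iii).* Write $\breve\Sigma_p=I+Q/2$ with $Q=\operatorname{diag}(I_{p/2},-I_{p/2})$. On every interval use repeated trials with $t=1/n$ and $\mathcal S=\{\chi\ge r\}$, where $\chi(x)=x^TQx/\sqrt p$. The columns are then i.i.d., and we write $Y$ for one of them.

*Step 1: $EY^TQY\ge c\sqrt{p\kappa}$.* Put $\chi_j=\chi(\xi_j)$. Given the $\chi_j$, the $\xi_j$ are independent and symmetric. Therefore
$$EY^TQY=\sqrt p\,E\sum_{j\le\nu}a_j\chi_j.$$
The variable $\chi_1$ is symmetric with variance $2$. It has the law of $2|g|g_0/\sqrt p$, for independent standard Gaussians $g\in\mathbb R^{p/2}$ and $g_0\in\mathbb R$. So for large $p$ and all $r\ge0$, we have $P(\chi_1\ge r)\ge\frac12P(g_0\ge r)$.

Suppose that $K_p$ exceeds a large constant $K_0$, and use (3.8). Success has probability at least $1/2$. Given $\nu$ and whether the interval is successful, each rejected $\chi_j$ has mean $E(\chi_1\mid\chi_1<r)\ge-\sqrt2$. Thus
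$$E\sum_{j\le\nu}a_j\chi_j\ge r/4-\sqrt2\ge c\sqrt\kappa.$$
If $2\le K_p\le K_0$, take $N=2$ and $r=0$. The expectation then equals $\frac12E(\chi_1)_+$, which is at least $c\sqrt\kappa$ because $\kappa$ is bounded.

*Step 2: the second moment.* Split $Y$ into its halves $Y'$ and $Y''$, and put
$$\alpha'=|Y'|^2/p-\tfrac12,\qquad\alpha''=|Y''|^2/p-\tfrac12.$$
Theorem 1(i), with $n=1$, applied to $|Y'|$ and $|Y''|$, gives $E(\alpha'^2+\alpha''^2)\le C\kappa/p$. Here we used $1\le\kappa=o(p)$.

Let $s=Y^TQY/|Y|^2\in[-1,1]$. Then $s=\alpha'-\alpha''-s(\alpha'+\alpha'')$, and so $|s|\le2(|\alpha'|+|\alpha''|)$. By Step 1,
$$Es\ge c\sqrt{\kappa/p}-C\kappa/p,\qquad Es^2\le C\kappa/p.$$
The normalized vector $x=\sqrt p\,\Lambda Y/|\Lambda Y|$ satisfies
$$\frac{x^TQx}p=\frac{s+1/2}{1+s/2}\ge\frac12+\frac34(s-s^2).$$
Hence $\Omega=Exx^T$ has $\operatorname{tr}\Omega=p$ and $\operatorname{tr}(\Omega Q)/p\ge1/2+c\sqrt{\kappa/p}$ for large $p$. Projecting $\Omega$ on the orthogonal matrices $I$ and $Q$ gives $\operatorname{tr}\Omega^2/p\ge5/4+c\sqrt{\kappa/p}$. Direct computation shows that
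$$\frac{E\operatorname{tr}\widetilde\Sigma_p^2}p=\frac pn+\Big(1-\frac1n\Big)\frac{\operatorname{tr}\Omega^2}p,\qquad\frac{E\operatorname{tr}S_p^2}p=\frac pn+\frac54\Big(1+\frac1n\Big).$$
The difference is at least $c\sqrt{\kappa/p}$ for large $p$.

*Step 3: truncation.* The law of $Y$ is invariant under separate rotations of its two halves. So each half of $\widetilde A$ equals $\sqrt{p/n}$ times a matrix of i.i.d. uniform unit vectors, times a diagonal contraction. Writing these unit vectors as normalized Gaussian vectors shows that $\|\widetilde\Sigma_p\|\le C_1$ outside an event of probability $Ce^{-cp}$. Also $\operatorname{tr}\widetilde\Sigma_p^2\le p^2$ always.

The function $f(x)=\min(x,C_1)^2\le x^2$ therefore has the stated property. Under any coupling, Lidskii's inequality gives
$$\Big|\int f\,dF^{\widetilde\Sigma_p}-\int f\,dF^{S_p}\Big|\le\frac{2C_1}p\|\widetilde\Sigma_p-S_p\|_*,$$
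which proves the last assertion. ∎

### 3.6. Proof of Theorem 5

Fix an outcome for which Assumption A, Proposition 2 and Lemma 4 hold. It suffices to show that every subsequence has a further subsequence along which the claims hold.

By (A.iii), we may assume that $n^{-1}\sum_\ell\delta_{u_\ell}\to G$ with $\mathfrak m(G)=\theta$. Let $A$ have columns $\Delta X_\ell$, so that $R(A)_{\ell\ell}=1/(1+h_\ell)$. Apply Proposition 2 with $c_\ell=1$. Along a further subsequence, there is $q\in[0,y]$ with
$$\Big\langle\Big|\frac1{1+h}-\frac1{1+qu}\Big|\Big\rangle\to0 .$$
If $q=0$, then $n^{-1}\operatorname{tr}R(A)\to1$, which forces $F^{\Sigma_p^{\rm RCV}}\to\delta_0$. But the limit of this ESD has mean $\theta\,\mathfrak m(\breve H)>0$, by Lemma 3. So $q>0$.

Since $h_\ell\le|\Delta X_\ell|^2$, both $(h_\ell)$ and $(u_\ell)$ are asymptotically uniformly integrable, by (3.3) and (A.iii). We conclude that
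$$\langle|h-qu|\rangle\to0,\qquad\langle h\rangle\to q\theta>0.\tag{3.9}$$

*Part (i).* We may assume that $m/n\to b$. By (3.9),
$$(1-\varepsilon)\langle h\rangle\le\langle h1_J\rangle\le q\langle u^2\rangle^{1/2}(m/n)^{1/2}+o(1),$$
so $b>0$. The estimator equals $\sum_\ell c_\ell\Delta X_\ell\Delta X_\ell^T$, where
$$c_\ell=\frac{n\langle h\rangle}{mh_\ell}\,1\{\ell\in J\}\le\frac n{m\varepsilon}.$$
For $\ell\in J$,
$$\Big|c_\ell u_\ell-\frac{n\langle h\rangle}{mq}\Big|\le\frac{n}{m\varepsilon q}\,|qu_\ell-h_\ell| .$$
By (3.9), the empirical distribution of $c_\ell u_\ell$ tends to $G'=(1-b)\delta_0+b\,\delta_{\theta/b}$. Proposition 2 gives $F^{\check\Sigma_p^\varepsilon}\to F^{y,\breve H,G'}$.

The weights $G'$ describe an ordinary sample covariance matrix of $bn$ observations with covariance $\theta\breve\Sigma_p$. Hence this limit is $F^{y/b,H}$, which is also the limit of $F^{p/m,H}$.

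*Part (ii).* Here $G(\{0\})=0$. Write $m_\varepsilon$ for $m$. By (3.9),
$$\limsup(1-m_\varepsilon/n)\le G([0,\varepsilon\theta]),$$
which tends to $0$ with $\varepsilon$. Moreover, $\check\Sigma_p^0-(m_\varepsilon/m_0)\check\Sigma_p^\varepsilon$ has rank at most $n-m_\varepsilon$. Apply part (i) and let $\varepsilon\downarrow0$.

*Part (iii).* The factors change the matrix with columns $\sqrt{c_\ell}\,\Delta X_\ell$ by rank at most $k=o(p)$. By Lemma 2, Proposition 2 remains valid. The fourth moment condition preserves (3.3). No other property of the returns was used above. ∎

## 4. Conclusion and discussions

For processes in class $\mathcal C$, with unrestricted leverage and sampling at stopping times, we have shown that:

- the limiting spectrum of the RCV matrix depends only on $y$, $\breve H$ and the limiting distribution of the $nT_\ell$;
- the TVARCV matrix obeys the Marčenko–Pastur equation throughout the class exactly when (2.3) holds;
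- for bounded spectra and $K_p\ge16$ with $\log\log K_p=o(p)$, the worst-case distance of $\widetilde\Sigma_p$ from a Wishart matrix in the driftless model has order $(\log\log K_p/p)^{1/2}$;
- a leave-one-out normalization gives a Marčenko–Pastur equation under Assumption A alone, also in the presence of pervasive factors.

Our observations are synchronous and free of microstructure noise. Theorem 5 comes without a rate, and we have not studied its finite sample behavior. It would be useful to extend Theorem 1 to the pre-averaged returns of Xia and Zheng (2018), which would bring noisy data within reach.

## References

- Couillet, R. (2015). Robust spiked random matrices and a robust G-MUSIC estimator. *J. Multivariate Anal.* **140**.
- El Karoui, N. (2009). Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* **19**.
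- Guionnet, A. and Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* **5**.
- Heinrich, C. and Podolskij, M. (2014). On spectral distribution of high dimensional covariation matrices. arXiv:1410.6764.
- Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* **55**.
- Liu, Q., Liu, Y., Liu, Z. and Zhou, W. (2025). Spectral analysis of high-dimensional spot volatility matrix with applications. arXiv:2511.02660.
- Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**.
- Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* **1**.
- Paul, D. and Silverstein, J. W. (2009). No eigenvalues outside the support of the limiting empirical spectral distribution of a separable covariance matrix. *J. Multivariate Anal.* **100**.
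- Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* **55**.
- Xia, N. and Zheng, X. (2018). On the inference about the spectral distribution of high-dimensional covariance matrix based on high-frequency noisy observations. *Ann. Statist.* **46**.
- Xie, X. (2026). Radial Marchenko–Pastur laws: projection characterizations and rigidity. arXiv:2609.08328.
- Yang, X., Zheng, X. and Chen, J. (2021). Testing high-dimensional covariance matrices under the elliptical distribution and beyond. *J. Econometrics* **221**.
- Zhang, L. (2006). *Spectral Analysis of Large Dimensional Random Matrices*. Ph.D. thesis, National University of Singapore.
- Zheng, X. and Li, Y. (2011). On the estimation of integrated covariance matrices of high dimensional diffusion processes. *Ann. Statist.* **39** 3121–3151.
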